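\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Sharp Stability Thresholds for Distributed Stochastic Learning with Curvature-Aware Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when \emph{curvature information} can be combined with \emph{recursive gradient averaging} in distributed stochastic nonconvex optimization. We consider the S-NEXT algorithm with quadratic surrogates, step-size $\alpha_t\asymp t^{-a}$ and averaging weight $\rho_t\asymp t^{-r}$, and find two sharp thresholds. If $a>2r$, all limit points are stationary. If $a<2r$, a Gauss--Newton surrogate can keep the iterates circling around the only stationary point. Nondegenerate minimizers stay locally stable as long as $a>3r/2$. Below this line, gradient noise can make the probability of converging to a minimizer equal to zero, even when a single neuron is trained. The effect is rigid: in the plane, it occurs on some problem for \emph{every} surrogate whose mean inverse curvature is smooth and not constant. All power laws allowed by the original convergence theorem of S-NEXT satisfy $a<2r$. Finally, a one-line change of the averaging step restores almost sure convergence for all these schedules.
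\end{abstract}

\section{Introduction}

Successive convex approximation (SCA) lets the agents of a network use more than gradients when they solve
\begin{equation}\label{prob}
\underset{x\in\R^p}{\text{minimize}}\quad U(x)\triangleq\E[F(x,\xi)],\qquad F(x,\xi)\triangleq\sum_{i=1}^I f_i(x,\xi),
\end{equation}
where $f_i$ is smooth, possibly nonconvex, and known only to agent $i$. In the S-NEXT algorithm of Di Lorenzo and Scardapane \cite{snext}, each agent: i) tracks the sampled network gradient; ii) averages it over time with weight $\rho_t$; and iii) moves by a fraction $\alpha_t$ toward the minimizer of a convex surrogate. The surrogate can carry curvature, such as the Gauss--Newton matrix of a neural network. Theorem~2 of \cite{snext}, whose proof is omitted there, asserts almost sure convergence to stationary points if $\alpha_t/\rho_t\to0$ and both sequences are square summable but not summable.

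This paper asks for which schedules and surrogates such a guarantee holds. The question is of interest already for $I=1$. S-NEXT is then a preconditioned momentum method with learning rate $\theta_t=\alpha_t/\rho_t$ and momentum $1-\rho_t$. We are therefore asking how much momentum a position-dependent preconditioner can tolerate.

\medskip\noindent\textbf{Related works.} S-NEXT combines the deterministic method of \cite{next} with the stochastic SCA scheme of \cite{yang}, which works on compact sets with uniformly strongly convex subproblems. The rates of \cite{idrees} concern a different, variance-reduced scheme. For momentum tending to one and no preconditioner, \cite{gitman} proves $\liminf\|\nabla U\|=0$ under conditions that include $\sum\theta_t^2/\rho_t<\infty$. The works \cite{gadat,barakat} treat momentum methods as discretized second-order equations with a decreasing energy. Analyses that allow general preconditioners, such as \cite{guo}, require $\theta_t=O(\rho_t)$. Known sources of divergence include correlation between the preconditioner and the gradient \cite{reddi}, resonance with a drifting data distribution \cite{banman}, and undamped null directions \cite{wang}. None of these is present in our counterexamples. Classical nonconvergence theorems \cite{pemantle,barakat} concern linearly unstable points, while ours concerns nondegenerate minimizers. The scaling $\rho=\alpha^{2/3}$, which will be our second threshold, appears in \cite{cowsik} as the one giving the fastest drift along a manifold of minimizers.

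\medskip\noindent\textbf{Contributions.} We prove three results, valid on every strongly connected network with doubly stochastic weights.
\begin{enumerate}
\item[i)] \emph{Two thresholds.} Up to the critical exponents, $\theta_t\ll\rho_t$ is the exact condition for global convergence with arbitrary curvature, and $\theta_t^2\ll\rho_t$ is the exact condition for local stability. Sufficiency of the first follows a known pattern. To our knowledge, its necessity and the second threshold are new.
\item[ii)] \emph{Rigidity.} Beyond the second threshold, a planar surrogate converges on all problems with one stationary point if and only if its mean inverse curvature is constant.
\item[iii)] \emph{A remedy.} If old gradients are also discounted in proportion to the distance traveled, then $\theta_t\to0$ suffices within our family of schedules.
\end{enumerate}
Several ideas come from mechanics. The instability at a $2{:}1$ resonance and its cubic Chetaev function are classical \cite{markeev,coppi}. The condition for energy conservation is that of quasi-Lagrangian systems \cite{rauch}. Velocity-dependent damping is studied in \cite{attouch}. The use of regular values and attractors follows the theory of stochastic approximation \cite{benaim}.

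\section{Stability of In-Network Stochastic SCA}

We study S-NEXT without constraints or regularizer. The surrogate of agent $i$ at the point $y$ is
\[
\widetilde f_i(x;y,\xi)=f_i(y,\xi)+\nabla f_i(y,\xi)^T(x-y)+\tfrac12(x-y)^TH_i(y,\xi)(x-y).
\]

\noindent\textbf{Assumption A.} A1--A3 are in force throughout. A4 is used only where stated.
\begin{description}
\item[(A1)] The samples $\xi^t$ are i.i.d., $U$ is finite, and each $\nabla f_i(\cdot,\xi)$ is bounded and Lipschitz, uniformly in $\xi$.
\item[(A2)] Each $H_i(\cdot,\xi)$ is symmetric and Lipschitz, uniformly in $\xi$, and $\tau_0\Id\preceq H_i\preceq\tau_1\Id$ with $\tau_0>0$.
\item[(A3)] The weight matrix $W=(w_{ij})$ is doubly stochastic, with positive diagonal and strongly connected graph.
\item[(A4)] $U$ is coercive, $\liminf_{\|x\|\to\infty}\|\nabla U(x)\|>0$, and the set of critical values of $U$ has empty interior.
\end{description}
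By Sard's theorem, the last condition holds if $U\in C^p$. The step-sizes are
\begin{equation}\label{steps}
\alpha_t=\alpha_0(t+1)^{-a},\quad \rho_t=\rho_0(t+1)^{-r},\qquad 0<r<1,\quad r<a\le1+r,
\end{equation}
with $\alpha_0,\rho_0\in(0,1]$. The power laws admitted in \cite{snext} are those with $1/2<r<a\le1$.

Algorithm 1 contains an extra parameter $\nu\ge0$. For $\nu=0$ it is S-NEXT, with the subproblem solved in closed form.

\medskip\noindent\hrulefill

\noindent\textbf{Algorithm 1.} Write $g_i^t=\nabla f_i(x_i^t,\xi^t)$. Choose deterministic $x_i^0$, and set $y_i^0=g_i^0$, $d_i^0=Iy_i^0$.

\noindent\textbf{(S1) Local step:} $\;\Delta_i^t=-\dfrac{\alpha_t}{\rho_t}H_i(x_i^t,\xi^t)^{-1}\big(\rho_tIy_i^t+(1-\rho_t)d_i^t\big)$.

\noindent\textbf{(S2) Mixing:} $\;x_i^{t+1}=\sum_jw_{ij}(x_j^t+\Delta_j^t)$, $\quad y_i^{t+1}=\sum_jw_{ij}y_j^t+g_i^{t+1}-g_i^t$.

\noindent\textbf{(S3) Averaging:} $\;d_i^{t+1}=\dfrac{(1-\rho_t)\,d_i^t}{1+\nu(\alpha_t/\rho_t)\|d_i^t\|}+\rho_tIy_i^{t+1}$.

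\noindent\hrulefill

\subsection{Dynamics of S-NEXT: A mechanical description}

Bars on $x,y,d$ denote network averages, and $\F_t=\sigma(\xi^0,\dots,\xi^{t-1})$. Define
\begin{gather*}
\theta_t=\frac{\alpha_t}{\rho_t},\qquad h_t=\sqrt{\alpha_t},\qquad \gamma_t=\frac{\rho_t}{h_t},\qquad v^t=-\frac{\bar d^{\,t-1}}{\gamma_t},\\
P(x,\xi)=\frac1I\sum_iH_i(x,\xi)^{-1},\qquad \bar P(x)=\E[P(x,\xi)].
\end{gather*}
We call $\bar P$ the \emph{mean inverse curvature}, and write $\Lambda$ for its Lipschitz constant in operator norm. The pair $(\bar x^t,v^t)$ is $\F_t$-measurable. We often drop the index $t$ and mark time $t+1$ by a superscript $+$. Constants $c,C>0$ and the symbols $O(\cdot),o(\cdot)$ are uniform over sample paths, and one-step estimates are meant for all large $t$. Note that $\theta\gamma=h$, $1/t=o(\rho)$ and $1/t=o(h)$.

\medskip\noindent\texttt{Step 1 (Reduction to one particle):} The network affects the average only at second order.

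\begin{lemma}\label{red}
We have $\max_i\|x_i-\bar x\|=O(\theta)$, $\|v\|=O(1/\gamma)$, and
\begin{equation}\label{dyn}
\begin{aligned}
\bar x^+&=\bar x+hP(\bar x,\xi^t)v+O\big(\alpha(1+\|v\|^2)\big),\\
v^+&=(1-b)v-h\nabla F(\bar x,\xi^t)+O\big(\alpha(1+\|v\|)\big),
\end{aligned}
\end{equation}
where $b=b_t$ is $\F_t$-measurable and $b=(1+o(1))(\rho+\nu h\|v\|)$.
\end{lemma}

In particular, the agents always reach consensus, and $h\|v\|=O(\theta)\to0$. The form of \eqref{dyn} is preserved by two \emph{normalizations}. An invertible affine change $x\mapsto Lx+x_0$, with $v\mapsto L^{-T}v$, replaces $P$ by $LPL^T$. Rescaling $v$ and $h$ by constants multiplies $P$ and $F$ by arbitrary positive constants.

Steps 2--4 are informal. They only explain the statements that follow.

\medskip\noindent\texttt{Step 2 (Energy balance):} For $\nu=0$, \eqref{dyn} discretizes $\dot x=\bar P(x)v$, $\dot v=-\nabla U(x)-\gamma v$ with time step $h$. Along this equation,
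\begin{equation}\label{power}
\frac{d}{ds}\Big(U+\tfrac12v^T\bar Pv\Big)=-\gamma\,v^T\bar Pv+\tfrac12v^T\big(D\bar P(x)[\bar Pv]\big)v .
\end{equation}
The cubic term has no sign, and can exceed the friction when $\|v\|\gg\gamma$. Since $\|v\|=O(1/\gamma)$, this is possible when $\gamma\to0$, that is, when $a<2r$.

\medskip\noindent\texttt{Step 3 (Noise level):} Each iteration receives energy of order $\alpha$ from the noise and loses $\rho\|v\|^2$ to friction. Near a minimizer, $\|v\|$ is thus of order $\sqrt\theta$. The noise alone activates the cubic term when $\sqrt\theta\gg\gamma$, that is, when $a<3r/2$.

\medskip\noindent\texttt{Step 4 (Forgetting by distance):} A positive $\nu$ adds a drag $-\nu\|v\|v$. Its dissipation is cubic too, so it can dominate the last term of \eqref{power} at all speeds.

\subsection{Convergence and nonconvergence of S-NEXT}

A local minimizer is \emph{nondegenerate} if $U$ is $C^2$ around it, with positive definite Hessian.

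\begin{theorem}\label{phase}
Let $\nu=0$.

\noindent(a) \emph{\texttt{[convergence]}:} If $a>2r$ and A4 holds, then almost surely $\{\bar x^t\}$ is bounded and all its limit points are stationary.

\noindent(b) \emph{\texttt{[cycling]}:} There is a problem in $\R^2$ with Gauss--Newton surrogates that satisfies A4, has the origin as its only stationary point, and has the following property. For every schedule with $a<2r$, every network and every common initial point, with positive probability $1/2\le\|\bar x^t\|\le2$ for all large $t$.

\noindent(c) \emph{\texttt{[local stability]}:} Let $3r/2<a<2r$ and let $x^\star$ be a nondegenerate local minimizer. There is $\delta>0$ such that, for all large $n$,
\[
\mathbb P(\bar x^t\to x^\star\mid\F_n)\ge1-2/n\quad\text{on the event }\{\|\bar x^n-x^\star\|+\|v^n\|\le\delta\gamma_n\}.
\]

\noindent(d) \emph{\texttt{[repulsion]}:} If $a<3r/2$, there is a problem satisfying A4 whose only stationary point $x^\star$ is a nondegenerate minimizer, and for which $\mathbb P(\bar x^t\to x^\star)=0$ from all initial points.
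\end{theorem}

Part (d) needs no special surrogate. It is a consequence of the next result.

\begin{theorem}\label{rigid}
Let $\nu=0$, and fix curvature fields $H_1,\dots,H_I$.

\noindent(a) \emph{\texttt{[constant curvature]}:} If $\bar P$ is constant, then $\bar x^t\to x^\star$ almost surely, for every schedule \eqref{steps} and every problem that satisfies A4 and has a single stationary point $x^\star$.

\noindent(b) \emph{\texttt{[variable curvature]}:} If $p=2$ and $\bar P$ is $C^\infty$ and not constant, there is such a problem, with additive two-valued gradient noise and $x^\star$ nondegenerate, for which $\mathbb P(\bar x^t\to x^\star)=0$. This holds for every schedule with $a<3r/2$, every network and all initial points.
\end{theorem}

If affine constraints are allowed, as in \cite{snext}, part (b) extends to every $p\ge2$ for agents sharing a smooth, deterministic, nonconstant field $H$. Indeed, the restriction of $H$ to some affine plane is nonconstant (Section~\ref{rigidproof}), and S-NEXT constrained to that plane is Algorithm 1 in two variables.

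\begin{theorem}\label{repair}
Let A4 hold, $\nu>0$ and $\nu\ge\Lambda\tau_1/\tau_0$. For every schedule \eqref{steps}, almost surely $\{\bar x^t\}$ is bounded and all its limit points are stationary.
\end{theorem}

The mechanism behind repulsion is isolated in the following criterion, which does not need A4. Here and below, $x_1,x_2$ denote the coordinates of $x\in\R^2$.

\begin{proposition}\label{res}
Let $p=2$, $\nu=0$ and $a<3r/2$. Suppose that, after normalization, $U$ and $\bar P$ are smooth near $0$ and $\bar P(0)=\Id$. Let $\varphi$ solve $\varphi'(x_2)=(\bar P_{12}/\bar P_{22})(\varphi(x_2),x_2)$, $\varphi(0)=0$, and put $X=x_1-\varphi(x_2)$. Suppose that, near $0$,
\[
U(x)=U_0(x_2)+\tfrac12X^2U_1(x),\qquad U_0'(0)=0,\quad U_0''(0)=4,\quad U_1(0)=1,
\]
with $U_0,U_1$ smooth, and that $\sigma^2\triangleq\E[(\partial_1F(0,\xi))^2]>0$. Set $\beta_1=\partial_2\bar P_{11}(0)$, $\beta_2=\partial_1\bar P_{12}(0)$ and $\mu=\partial_2U_1(0)$. If
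\begin{equation}\label{sign}
(\beta_1-2\beta_2-\mu)(4\beta_2+\mu)>0,
\end{equation}
then $\mathbb P(\bar x^t\to0)=0$.
\end{proposition}

\noindent\textbf{Relation to the original guarantee.} Every power law admitted in \cite{snext} has $a<2r$. If $r>2/3$, it also has $a<3r/2$. Condition F3 of \cite{snext} asks that $\nabla\widetilde f_i(x;\cdot,\xi)$ be uniformly Lipschitz. If uniformity is required over all $x\in\R^p$, it excludes every nonconstant $H_i$, including the Gauss--Newton surrogate used in that paper. Theorem~\ref{phase}(b) shows that the guarantee cannot cover this surrogate.

For irregular schedules, the guarantee fails even with $H=1$. Take $I=p=1$, $f(x)=\sqrt{1+x^2}$, no noise and $x^0\ne0$. For $\alpha,\rho<1$, only the state $(x,d)=(0,0)$ is mapped to $(0,0)$. In stage $k\ge2$ use $\alpha=\rho/k$. First make $k2^k$ steps with $\rho=2^{-k}$, and one more if necessary to have $d\neq0$. In the limit $\rho\to0$, a further $N$ steps move $x$ by $-Nd/k$. So we can end the stage with $N$ steps that reach $|x|>k$ and have $N\rho^2\le2^{-k}$. All step-size conditions of \cite{snext} hold, and the iterates are unbounded.

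Our counterexamples say nothing against S-NEXT on a compact feasible set, or with the ridge penalty used in the experiments of \cite{snext}.

\section{Application to the Training of a Single Neuron}

Consider the model $\tanh(u^Tw)$ with weights $w\in\R^2$. All agents hold the same inputs $u_m$ and labels $l_m$, and use the loss $\frac12\sum_m(\tanh(u_m^Tw)-l_m)^2$. Linearizing the model inside the loss, as in \cite{snext}, gives the surrogate with
\[
H(w)=\tau\Id+\sum_m\tanh'(u_m^Tw)^2u_mu_m^T .
\]

\begin{corollary}
For every $\tau>0$ there is a training set with four inputs and one random label such that $w^\star=(0,1)$ is a nondegenerate local minimizer of $U$, and S-NEXT converges to $w^\star$ with probability zero whenever $a<3r/2$.
\end{corollary}

\begin{proof}
Put $s_1=\tanh'(1)$ and $s_2=\tanh''(1)\neq0$, and choose $\zeta$ with $2\zeta^2s_1^2=\tau$. The inputs $(\pm\zeta,1)$ get the label $\tanh1$, and a random sign is added to the first of these labels. The inputs $(0,k)$, $k=1,2$, get the labels $\tanh k-e_k$. A1 and A2 hold. In the variable $x=w-w^\star$, the function $U$ is even in $x_1$ and $H_{12}$ is odd in $x_1$. At $x=0$,
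\[
\partial_1^2U=I\tau,\quad \partial_2\partial_1^2U=3I\tau\frac{s_2}{s_1},\quad H_{11}=2\tau,\quad \partial_2H_{11}=\partial_1H_{12}=2\tau\frac{s_2}{s_1}.
\]
The values $\partial_2U(0)$ and $\partial_2^2U(0)$ are affine in $(e_1,e_2)$, with coefficients $Ik\tanh'k$ and $Ik^2\tanh''k$. The ratios $-2k\tanh k$ of these coefficients differ for $k=1,2$, and $H$ does not depend on the labels. We can therefore arrange that $\partial_2U(0)=0$ and $\partial_2^2U(0)=2IH_{22}(0)$.

Multiply $x_j$ by $H_{jj}(0)^{1/2}$ and $F$ by $2/I$. Then $\bar P(0)=\Id$, $\nabla^2U(0)=\mathrm{diag}(1,4)$ and $\varphi=0$, and $U$ has the form required in Proposition~\ref{res}. With $q=s_2/(s_1H_{22}(0)^{1/2})$ we find $\beta_1=\beta_2=-q$ and $\mu=3q$. The product in \eqref{sign} equals $2q^2>0$, and the random label gives $\sigma^2>0$.
\end{proof}

This example, like Theorem~\ref{rigid}(b), is tuned to an exact $2{:}1$ resonance. It is a worst-case statement and not a claim about typical data.

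\section{Proofs}

\subsection{Proof of Lemma~\ref{red}}

\noindent\texttt{Tracking.} Let $J=\mathbf 1\mathbf 1^T/I$ and $Q=W-J$. By A3, $\|Q^k\|\le C\chi^k$ for some $\chi<1$. We have $I\bar y^t=\sum_ig_i^t$. The vectors $s^t=\sum_{k=0}^tQ^k(\Id-J)g^{t-k}$, with $s^{-1}=0$, are bounded, and (S2) gives by induction
\[
y_i^t-\bar y^t=s_i^t-s_i^{t-1}.
\]
Hence the $y_i^t$ are bounded. By (S3) so are the $d_i^t$, and $\|v\|=O(1/\gamma)$.

\smallskip\noindent\texttt{Averaging.} The map $\psi(d)=d/(1+\nu\theta\|d\|)$ satisfies
\begin{equation}\label{psi}
\|D\psi(d)\|\le(1+\nu\theta\|d\|)^{-1},\qquad\|D\psi(d)-\Id\|\le2\nu\theta\|d\|.
\end{equation}
Put $e_i^t=d_i^t-I\rho_{t-1}s_i^t$. Since $\rho_{t-1}-\rho_t=O(\rho^2)$,
\[
e_i^+=(1-\rho)\psi(e_i)+\rho I\bar y^++O\big(\rho(\rho+\nu\theta\|e_i\|)\big).
\]
Fix $i,j$ and let $M=\max(\|e_i\|,\|e_j\|)$. On a quarter of the segment $[e_i,e_j]$ the norm is at least $M/2$. With $\beta=\rho+\nu\theta M$, \eqref{psi} therefore gives
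\[
\|e_i^+-e_j^+\|\le(1-c\beta)\|e_i-e_j\|+C\rho\beta .
\]
As $\beta\ge\rho\gg1/t$, induction yields $\|e_i-e_j\|=O(\rho)$. Thus $d_i-\bar d=O(\rho)$. Averaging (S3) and using \eqref{psi} again,
\begin{equation}\label{dbar}
\bar d^{\,t}=\frac{(1-\rho_{t-1})\bar d^{\,t-1}}{1+\nu\theta_{t-1}\|\bar d^{\,t-1}\|}+\rho_{t-1}\sum_ig_i^t+O\big(\alpha(\|\bar d^{\,t-1}\|+\rho)\big).
\end{equation}
In particular, $d_i^t=\bar d^{\,t-1}+O(\rho+\theta\|\bar d^{\,t-1}\|^2)$. Since $\theta\bar d^{\,t-1}=-hv$,
\begin{equation}\label{Delta}
\Delta_i=hH_i(x_i,\xi^t)^{-1}v+O\big(\alpha(1+\|v\|^2)\big)=O(h\|v\|+\alpha).
\end{equation}

\smallskip\noindent\texttt{Agreement.} Let $q_t=h_t\|v^t\|+N\alpha_t$. By \eqref{dbar}, $q_t\le(1+o(1))(1+C/N)q_{t+1}$. Choose $N$ with $(1+C/N)\chi<1$. Then
\[
\max_i\|x_i^t-\bar x^t\|\le C\chi^t+C\sum_{s<t}\chi^{t-s}q_s=O(h\|v\|+\alpha)=O(\theta).
\]
Now replace $x_i$ by $\bar x$ in \eqref{Delta} and average over $i$. This gives the first line of \eqref{dyn}. For the second, make the same replacement in \eqref{dbar} and divide by $-\gamma_{t+1}$, using $\gamma_t/\gamma_{t+1}=1+O(1/t)$ and $\rho_{t-1}/\gamma_{t+1}=h(1+O(1/t))$. \qed

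\subsection{Three auxiliary lemmas}

Below, $m_{t+1}$ always denotes a martingale difference: it is $\F_{t+1}$-measurable and $\E[m_{t+1}\mid\F_t]=0$.

\begin{lemma}\label{conc}
Let $m_{t+1}^2\le\varepsilon_tD_t$, where $\varepsilon_t>0$ is deterministic and nonincreasing, and $D_t\ge0$ is $\F_t$-measurable. Fix $c>0$. Given $\F_n$, with probability at least $1-2/n$,
\[
\sum_{j=s}^{t-1}(m_{j+1}-cD_j)\le\frac{\varepsilon_s\log s}{c}\qquad\text{for all }t>s\ge n .
\]
In particular, this holds almost surely for all large $s$.
\end{lemma}

\begin{proof}
By Hoeffding's lemma, the exponential of $2c/\varepsilon_s$ times the left side is a supermartingale in $t$. By the maximal inequality, the bound fails for a given $s$ with probability at most $s^{-2}$. Sum over $s\ge n$.
\end{proof}

When an estimate holds only on an $\F_t$-measurable event, we apply the lemma to $m_{t+1}$ and $D_t$ multiplied by the indicator of that event.

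\begin{lemma}\label{trap}
Let $k_t,\varepsilon_t,\bar e_t$ be positive nonincreasing power laws with $k_t\to0$, $tk_t\to\infty$ and $\varepsilon_t\log t=o(\bar e_t)$. Let $e_t\in[0,\infty]$ be adapted, and suppose that whenever $e_t\le\bar e_t$,
\[
e_{t+1}\le(1-k_t)e_t+o(k_t\bar e_t)+m_{t+1},\qquad m_{t+1}^2\le\varepsilon_tk_te_t .
\]
Then, for large $n$, $\mathbb P(e_t\le\bar e_t\ \forall t\ge n\mid\F_n)\ge1-2/n$ on $\{e_n\le\bar e_n/2\}$.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{conc} with $D_t=k_te_t$ and $c=1/2$. Suppose $t$ is the first time with $e_t>\bar e_t$, and let $s\in[n,t)$ be the last time with $e_s\le\bar e_s/2$. For $s<j<t$,
\[
-k_je_j/2+o(k_j\bar e_j)\le-k_j\bar e_j/8\le\bar e_{j+1}-\bar e_j .
\]
Summing, $e_t\le\bar e_s/2+o(\bar e_s)+\bar e_t-\bar e_{s+1}<\bar e_t$, a contradiction.
\end{proof}

Put $\omega=\min(\gamma,1/\gamma)$ and $\kappa=h\omega=\min(\rho,\theta)$. Then $\sum\kappa_t=\infty$ and $\alpha=o(\kappa)$. With $U$, $\nabla U$ and $\bar P$ evaluated at $\bar x^t$, define
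\[
\mathcal E_t=U+\tfrac12v^T\bar Pv+\eta\,\omega\,\nabla U^Tv,\qquad D_t=(\rho+\nu h\|v\|)\|v\|^2+\kappa\|\nabla U\|^2 .
\]

\begin{lemma}\label{energy}
Fix $\eta>0$ small enough. Suppose that at time $t$ either (i) $\nu=0$ and $\Lambda\|v\|\le\gamma\tau_0/(4\tau_1)$, or (ii) $\nu>0$ and $\nu\ge\Lambda\tau_1/\tau_0$. Then
\[
\mathcal E_{t+1}\le\mathcal E_t-2cD_t+C\alpha_t+m_{t+1},\qquad m_{t+1}^2\le C\theta_tD_t .
\]
\end{lemma}

\begin{proof}
Write $\mathcal R$ for any term bounded by $C\alpha+o(\rho)\|v\|^2$. This includes $\alpha\|v\|^2$ and $bh\|v\|$. By \eqref{dyn},
\[
\|\bar x^+-\bar x\|\le(1+o(1))h\|v\|/\tau_0+C\alpha,\qquad\|v^+\|\le\|v\|+Ch .
\]
The potential changes by $h\nabla U^TPv+\mathcal R$. Changing first $v$ and then $\bar x$, the kinetic term increases by at most
\[
-(1-o(1))\,b\,v^T\bar Pv-hv^T\bar P\nabla F+(1+o(1))\frac{\Lambda}{2\tau_0}h\|v\|^3+\mathcal R .
\]
Since $\omega^+-\omega=o(\omega\rho)$ and $\omega\rho\le h$, the product $\omega\nabla U^Tv$ increases by at most
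\[
-\kappa\nabla U^T\nabla F+C\omega\rho\|\nabla U\|\|v\|+C\kappa\|v\|^2+\mathcal R .
\]
Here $\kappa\le\rho$. Also $C\omega\rho\|\nabla U\|\|v\|\le\frac\kappa2\|\nabla U\|^2+C'\rho\|v\|^2$, because $\omega^2\rho^2/\kappa=\omega\gamma\rho\le\rho$. The three terms containing $P$ or $\nabla F$ add up to $-\eta\kappa\|\nabla U\|^2+m_{t+1}$, where
\[
m_{t+1}=h\nabla U^T(P-\bar P)v-h(\bar Pv+\eta\omega\nabla U)^T(\nabla F-\nabla U).
\]
We have $v^T\bar Pv\ge\|v\|^2/\tau_1$. The cubic term is thus absorbed by the part $\rho$ of $b$ in case (i), and by the part $\nu h\|v\|$ in case (ii), with a fixed fraction of $b\|v\|^2$ left over. This remainder absorbs $C\eta\rho\|v\|^2$ for small $\eta$. Finally, $m_{t+1}^2\le C\alpha(\|v\|^2+\omega^2\|\nabla U\|^2)$, where $\alpha=\theta\rho$ and $\alpha\omega^2\le\theta\kappa$.
\end{proof}

\subsection{Convergence: Theorems~\ref{phase}(a), \ref{rigid}(a) and \ref{repair}}

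In all three cases Lemma~\ref{energy} applies at all large times. For Theorem~\ref{phase}(a) this is because $\|v\|=O(1/\gamma)$ and $\gamma\to\infty$. By Lemma~\ref{conc}, almost surely, for all large $s$ and all $t>s$,
\begin{equation}\label{path}
\mathcal E_t\le\mathcal E_s-c\sum_{j=s}^{t-1}D_j+C\sum_{j=s}^{t-1}\alpha_j+C\theta_s\log s .
\end{equation}
Fix such a sample path. Note that $\mathcal E\ge U+c\|v\|^2-C$, and that $\mathcal E_{s+1}\le\mathcal E_s+o(1)$.

By A4, the set $Z$ of critical values is compact and nowhere dense. Let $\mathcal J$ be a closed interval, possibly unbounded, that is disjoint from $Z$. When $\mathcal E_t\in\mathcal J$, the quantity $\|v\|^2+\|\nabla U\|^2$ is bounded away from zero. Otherwise A4 would give a critical point with value in $\mathcal J$. Hence $cD_t-C\alpha_t\ge c'\kappa_t$ at all large such times.

By \eqref{path}, $\mathcal E_t$ cannot remain in $\mathcal J$ forever. It also crosses $\mathcal J$ upward only finitely often, if $\mathcal J$ has positive length. The first fact gives $\liminf\mathcal E_t<\infty$. The second shows that $\mathcal E_t$ converges, since every open interval contains such a $\mathcal J$. By the first fact again, the limit lies in $Z$. In particular, $\bar x^t$ and $v^t$ are bounded.

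\smallskip\noindent\emph{Theorem~\ref{rigid}(a).} Here $\mathcal E_t\to U^\star=\min U$. Since $\|\nabla U\|^2\le C(U-U^\star)$, for small $\eta$ we have $\mathcal E-U^\star\ge(U-U^\star)/2$. Hence $\bar x^t\to x^\star$.

\smallskip\noindent\emph{The case $a>2r$, for Theorems~\ref{phase}(a) and \ref{repair}.} Now $\kappa=\theta$ eventually, and $\|\bar x^+-\bar x\|\le C\theta$. Suppose $\|\nabla U(\bar x^s)\|\ge2\delta$ for infinitely many $s$. After each such time, the gradient norm stays above $\delta$ on a window where $\sum\theta_j$ is about a fixed $\delta'>0$. By \eqref{path}, $\mathcal E$ drops by at least $c\delta^2\delta'-o(1)$ there. This contradicts its convergence.

\smallskip\noindent\emph{The case $a\le2r$, for Theorem~\ref{repair}.} Now $b=O(h)$, $\|v^+-v\|\le Ch$ and $D\ge\nu h\|v\|^3$. The same argument, with windows measured by $\sum h_j$, gives $v^t\to0$. Next take windows $[s,t)$ with $1\le\sum h_j\le2$. On them $\bar x$ moves by $o(1)$. Moreover $\sum h_j(\nabla F-\nabla U)\to0$ almost surely, by Lemma~\ref{conc} applied to each signed coordinate with $D_j=h_j$ and arbitrarily small $c$. So \eqref{dyn} gives $v^t-v^s=-(\sum h_j)\nabla U(\bar x^s)+o(1)$, and $\nabla U(\bar x^s)\to0$. \qed

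\subsection{Local stability: Theorem~\ref{phase}(c)}

Here $\gamma\to0$ and $\kappa=\rho$ eventually. Let $e_t=\mathcal E_t-U(x^\star)$ when $\bar x^t$ is in a small fixed ball around $x^\star$, and $e_t=\infty$ otherwise. In the ball, $e_t\asymp\|\bar x-x^\star\|^2+\|v\|^2$ and $D_t\asymp\rho e_t$. Put $\bar e_t=\delta_1\gamma_t^2$. For small $\delta_1$, the inequality $e_t\le\bar e_t$ implies condition (i) of Lemma~\ref{energy}, and also that $\bar x^{t+1}$ is in the ball.

Since $a>3r/2$, the ratio $\theta/\gamma^2=\alpha^2/\rho^3$ tends to zero polynomially. Thus $\alpha=o(\rho\bar e)$ and $\theta\log t=o(\bar e)$. Lemma~\ref{trap} applies with $k=c\rho$ and $\varepsilon=C\theta$. As $\bar e_t\to0$, the claim follows. \qed

\subsection{Cycling: Theorem~\ref{phase}(b)}

\noindent\texttt{The problem.} In polar coordinates $(R,\vartheta)$, let
\[
g(x)=\phi(R)\big(\cos(\vartheta+\psi(R)),\ \sin(\vartheta+\psi(R))\big).
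\]
Here $\phi$ is smooth with $\phi'>0$, $\phi(R)=R$ for $R\le2$, and $\phi(R)=2\sqrt R$ for large $R$. The function $\psi$ is smooth and supported in $(1/2,2)$, with $\psi'(1)=0$ and $\psi''(1)=1$. Let
\[
f_i(x,\xi)=\tfrac12\|g(x)\|^2+\xi^Tx,\qquad H_i=\Id+Dg^TDg,
\]
with $\xi$ uniform on a centered disc whose radius is chosen below. This surrogate is obtained by linearizing $g$ and adding a proximal term. Since $U=I\phi(R)^2/2$, A1, A2 and A4 hold, and $0$ is the only stationary point. The agents are identical and start together, so they stay together.

\smallskip\noindent\texttt{The cycle.} Normalize by replacing $F$ with $F/I$ and $P$ with $2P$. For $R<2$, in the polar frame,
\[
H=\begin{pmatrix}2+s^2&s\\ s&2\end{pmatrix},\qquad P=\begin{pmatrix}1&-s/2\\-s/2&1\end{pmatrix}+O(s^2),\qquad s=R\psi'(R).
\]
Let $\X$ be the frictionless field $\dot x=Pv$, $\dot v=-\nabla U$. In polar components it reads
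\[
\dot R=(Pv)_R,\qquad\dot v_R=-R+\dot\vartheta v_\vartheta,\qquad\dot v_\vartheta=-\dot\vartheta v_R,\qquad\dot\vartheta=(Pv)_\vartheta/R .
\]
The first three equations form a closed system with the equilibrium $(R,v_R,v_\vartheta)=(1,0,1)$. Its linearization is
\[
\begin{pmatrix}-1/2&1&0\\-2&0&2\\0&-1&0\end{pmatrix},
\]
with characteristic polynomial $\lambda^3+\frac12\lambda^2+4\lambda+1$. By the Routh--Hurwitz criterion it is stable. So there is a positive definite quadratic form $\mathcal L$ in $(R-1,v_R,v_\vartheta-1)$ with $\X\mathcal L\le-c\mathcal L$ near the equilibrium. Put $e_t=\mathcal L(\bar x^t,v^t)$. For $e_t\le\delta$, with $\delta$ small, \eqref{dyn} gives
\[
e^+\le(1-ch)e+O(\rho+\alpha)+m_{t+1},\qquad m_{t+1}^2\le C\alpha e .
\]
Because $a<2r$, we have $\rho+\alpha=o(h)$. Lemma~\ref{trap} applies with $\bar e=\delta$, $k=ch$ and $\varepsilon=Ch$. It remains to show that $\mathbb P(e_n<\delta/2)>0$ for arbitrarily large $n$.

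\smallskip\noindent\texttt{Reaching the cycle.} Any smooth path $x(\cdot)$ solves $\dot x=Pv$, $\dot v=-u$, with $v=P^{-1}\dot x$ and the force $u=-\dot v$. Fix a path from rest at the origin to a state on the cycle, and let $\Gamma\ge1$ bound its force. From rest at any $x^0$, a sufficiently slow path reaches rest at the origin with force at most $1$. Join the two paths, with a force that is continuous and vanishes at the junction. Choose the disc so large that, at every $x$, each vector of norm at most $\Gamma$ equals $\nabla F(x,\xi)$ for some $\xi$ in its interior.

Select the samples so that $\nabla F=0$ before a large time $n_0$. Then $\bar x^{n_0}=x^0$ and $v^{n_0}=0$. After $n_0$, select them so that $\nabla F$ equals $u$ at the time $\sum_{j=n_0}^{t-1}h_j$. Since $b=o(h)$, \eqref{dyn} is a consistent Euler scheme for the joined path. For large $n_0$ it ends, at some time $n$, with $e_n<\delta/2$. The state at time $n$ is continuous in the finitely many samples used, so this event has positive probability. \qed

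\subsection{Repulsion: Proposition~\ref{res}}

We construct a function that vanishes at the minimizer and has a positive drift near it. The assumption $a<3r/2$ enters through
\begin{equation}\label{regime}
\gamma=o(h^{1/3}),\qquad t\,h_t^{4/3}\asymp t^{1-2a/3}\ \text{ with }\ 1-2a/3>0 .
\end{equation}

\noindent\texttt{Step 1 (Convergence forces $v\to0$).} Since $b\|v\|=O(h)$, we have $\|v^+-v\|\le Ch$. Suppose $\|v^s\|\ge\delta$ for infinitely many $s$. For each large such $s$, take a window $[s,t)$ with $\delta'\le\|v^s\|\sum h_j\le2\delta'$. On it, $\|v^j-v^s\|\le2C\delta'\delta^{-2}\|v^s\|$. For small $\delta'$ this gives $(v^s)^TPv^j\ge\|v^s\|^2/(2\tau_1)$. By \eqref{dyn}, $\|\bar x^t-\bar x^s\|\ge\delta'/(2\tau_1)-o(1)$, so $\bar x^t$ does not converge. It therefore suffices to prove $\mathbb P((\bar x^t,v^t)\to0)=0$.

\smallskip\noindent\texttt{Step 2 (Resonant terms).} Use the coordinates $z=(A,B)\in\mathbb C^2$, where $A=X+\ii v_1$ and $B=2x_2+\ii v_2$. Let $\X$ be the field $\dot x=\bar Pv$, $\dot v=-\nabla U$. We have
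\[
\dot X=(\bar P_{11}-\varphi'\bar P_{12})v_1+(\bar P_{12}-\varphi'\bar P_{22})v_2 .
\]
The second coefficient vanishes on $X=0$, and so does $\partial_1U$. Thus $\{A=0\}$ is invariant. The linear part $\X_0$ of $\X$ is $\dot A=-\ii A$, $\dot B=-2\ii B$. The quadratic terms of $\dot A$ that involve $B$ are
\[
\beta_1x_2v_1+\beta_2Xv_2-\ii\mu Xx_2 .
\]
The quadratic terms of $\dot B$ that involve only $A$ are $2\beta_2Xv_1-\ii\mu X^2/2$.

The operator $\X_0$ multiplies $A^j\bar A^kB^l\bar B^m$ by $-\ii(j-k+2l-2m)$. So the only resonant quadratic monomials are $\bar AB$ in $\dot A$ and $A^2$ in $\dot B$. Their coefficients are $\ii c_A$ and $\ii c_B$, where
\[
c_A=\frac{\beta_1-2\beta_2-\mu}{8},\qquad c_B=-\frac{4\beta_2+\mu}{8}.
\]
Condition \eqref{sign} says that $c_Ac_B<0$.

Let $V_3=\mathrm{Im}(A^2\bar B)$, so that $\X_0V_3=0$. By invariance of $\{A=0\}$, every monomial in the quartic part of $\X V_3$ has degree at least two in $(A,\bar A)$. The monomials annihilated by $\X_0$ come from the two resonant terms, and add up to $2c_A|A|^2|B|^2-c_B|A|^4$. The others are cancelled by $\X_0V_4$ for a real quartic $V_4$, again of degree at least two in $(A,\bar A)$. Put $V=\mathrm{sign}(c_A)(V_3+V_4)$ and $S=|A|^2|z|^2$. Near $0$, for some $c_0>0$,
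\begin{equation}\label{chet}
\X V\ge c_0S-C|z|S,\qquad|\X S|\le C|z|S,\qquad\big|\X|A|^2\big|\le C|A|^2|z| .
\end{equation}

\smallskip\noindent\texttt{Step 3 (Positive drift).} Let $|z|\le\delta$. Let $\zeta$ be the vector with $x$-component $0$ and $v$-component $-\nabla F(0,\xi^t)$. By \eqref{dyn},
\[
z^+-z=h\zeta+O(h|z|+\alpha),\qquad\E[z^+-z\mid\F_t]=h\X(z)-b\,(0,v)+O(\alpha).
\]
For a polynomial $\Psi$, Taylor's formula shows that its \emph{drift} $h^{-1}\E[\Psi(z^+)-\Psi(z)\mid\F_t]$ equals
\begin{equation}\label{ito}
\X\Psi-\frac bh\,v^T\nabla_v\Psi+\frac h2\,\E D^2\Psi(z)[\zeta,\zeta]+O\big(h\|\nabla\Psi\|+h|z|\|D^2\Psi\|+h^2\big),
\end{equation}
where $b/h=O(\gamma)$. We have $\frac12\E D^2V(z)[\zeta,\zeta]=\ell_0(z)+O(|z|^2)$ with $\ell_0$ linear. Since $\X_0$ is invertible on linear functions, there is a linear $\ell$ with $\X_0\ell=-\ell_0$. Define
\[
\Phi_t(z)=V+h_t\ell+NS+\lambda_t|A|^2,\qquad\lambda_t=\lambda_0h_t^{1/3}.
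\]
We apply \eqref{chet} and \eqref{ito} to each part. The coefficients $h_t,\lambda_t$ change by a relative amount $O(1/t)=o(\rho)$ per step, which is covered by the friction terms. For small $\delta$, the drifts are at least
\begin{align*}
V+h\ell:&\quad c_0S-C|z|S-C\gamma|A|^2|z|-Ch|z|^2-o(h^{4/3}),\\
S:&\quad\tfrac14\sigma^2h|z|^2-(C|z|+o(1))S-o(h^{4/3}),\\
\lambda|A|^2:&\quad\lambda\big(\tfrac12\sigma^2h-C|A|^2(|z|+\gamma)\big).
\end{align*}
In the first line we used $h\gamma|z|\le h|z|^2+h\gamma^2$ and \eqref{regime}. In the second we used $h|A|^2\le h^{1/2}S+h^{3/2}$, together with
\[
\tfrac12D^2S[\zeta,\zeta]=\zeta_1^2|z|^2+4v_1\zeta_1\,v^T\zeta+|A|^2\|\zeta\|^2\ge\tfrac12\zeta_1^2|z|^2-8|A|^2\|\zeta\|^2,
\]
where $\zeta$ is identified with its $v$-component.

Choose $N$ so that $N\sigma^2/4\ge C$. Then choose $\delta$ so that the terms in $|z|S$ add up to at most $c_0S/4$. As $\gamma=o(\lambda)$, the drift of $\Phi$ is at least
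\[
\tfrac12c_0S+\tfrac12\sigma^2\lambda h-C\lambda|A|^2(|z|+\lambda)-o(h^{4/3}),
\]
with $C$ independent of $\lambda_0$. If $|z|\ge C'\lambda$ with $C'$ large, the third term is at most $c_0S/4$ in size. Otherwise its size is at most $C''\lambda^4=C''\lambda_0^3\lambda h$. So, for small $\lambda_0$ and whenever $|z^t|\le\delta$,
\begin{equation}\label{sub}
\Phi_{t+1}(z^{t+1})\ge\Phi_t(z^t)+2cD_t+m_{t+1},\qquad\text{where now } D_t\triangleq h(S+h^{4/3}).
\end{equation}
Moreover, $|m_{t+1}|\le C(h\|\nabla\Phi\|+h^2)$ and $\|\nabla\Phi\|\le C(|A||z|+\lambda|A|+h)$. Since $\lambda^2|A|^2\le S+\lambda^4$, we get $m_{t+1}^2\le ChD_t$. Finally, $|A|^2|z|\le S^{3/4}$ and $\lambda|A|^2\le|A|^3+\lambda^3$. Hence $|\Phi|\le C(S^{3/4}+h)$, that is,
\begin{equation}\label{growth}
D_t\ge ch_t|\Phi_t(z^t)|^{4/3}.
\end{equation}

\smallskip\noindent\texttt{Step 4 (Contradiction).} Consider a sample path with $z^t\to0$ on which Lemma~\ref{conc} holds for $-m_{t+1}$ and all large $s$. Then $\Phi_t(z^t)\to0$. Summing \eqref{sub} from $s$ to infinity shows that $T_s\triangleq\sum_{j\ge s}D_j$ is finite and
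\[
\Phi_s(z^s)\le-cT_s+Ch_s\log s .
\]
Now $T_s\ge c\,s\,h_s^{7/3}$, so $h_s\log s=o(T_s)$ by \eqref{regime}. Therefore $|\Phi_s(z^s)|\ge cT_s/2$, and \eqref{growth} gives $T_s-T_{s+1}\ge ch_sT_s^{4/3}$. It follows that $T_{s+1}^{-1/3}\ge T_s^{-1/3}+ch_s/3$, and so $T_s\le C(sh_s)^{-3}$. Comparing the two bounds on $T_s$ yields $sh_s^{4/3}\le C$. This contradicts \eqref{regime}. \qed

\subsection{Rigidity: Theorems~\ref{rigid}(b) and \ref{phase}(d)}\label{rigidproof}

We first show that a bounded symmetric field $M$ on $\R^p$ is constant if $w^TM(x+sw)w$ is independent of $s$ for all $x,w$. Fix $x,x',w$, and put $y=x+sw$ and $w_s=(y-x')/s=w+O(1/s)$. Then
\[
w_s^TM(x')w_s=w_s^TM(y)w_s=w^TM(y)w+O(1/s)=w^TM(x)w+O(1/s).
\]
Letting $s\to\infty$ gives $M(x')=M(x)$. This also proves the claim about affine planes made after Theorem~\ref{rigid}.

Apply this to $M=\bar P^{-1}$. As $\bar P$ is not constant, the cubic form $w^T(DM(x^\star)[w])w$ is nonzero at some point $x^\star$. Normalize so that $x^\star=0$ and $\bar P(0)=\Id$. Then $\mathcal C(w)=w^T(D\bar P(0)[w])w$ is odd and nonzero, so it is not constant on the unit circle. After a rotation, its derivative along the circle at $(1,0)$ is nonzero. This derivative is $\beta_1+2\beta_2$.

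Near the origin, take
\[
\widehat U(x)=2x_2^2+\tfrac12(1+\mu x_2)X^2,\qquad\mu=\tfrac12\beta_1-3\beta_2 .
\]
Both factors in \eqref{sign} are then equal to $(\beta_1+2\beta_2)/2$, so \eqref{sign} holds.

To extend $\widehat U$ to the plane, multiply its deviation from $x_1^2/2+2x_2^2$ by a cutoff at a small scale. The result is smooth and strongly convex, and is quadratic outside a small disc. Compose it with a smooth function with positive derivative that equals $s$ for $s\le1$ and $2\sqrt s$ for large $s$. We obtain a function $U$ that equals $\widehat U$ near $0$, has a bounded Lipschitz gradient, satisfies A4, and has no other stationary point.

Append to $\xi$ an independent random sign $\varsigma$, and let $f_i(x,\xi)=(U(x)+\varsigma x_1)/I$. Then $\sigma^2=1$, and Proposition~\ref{res} proves Theorem~\ref{rigid}(b). Any smooth nonconstant field $H_i=H$ satisfying A2 then gives Theorem~\ref{phase}(d). \qed

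\section{Conclusions}

We have shown that position-dependent curvature in a stochastic SCA surrogate can supply energy to the iterates, and that recursive averaging must forget fast enough to remove it. For quadratic surrogates and power-law schedules, the worst-case requirement is $\alpha_t\ll\rho_t^2$ globally and $\alpha_t\ll\rho_t^{3/2}$ near a minimizer. Beyond the second threshold, only a constant mean inverse curvature is safe on all planar problems. Discounting old gradients by the distance traveled removes both restrictions, with no additional samples or communication. We have not determined the global behavior on the line $a=2r$, or the local behavior on the line $a=3r/2$. Also open are rigidity between the two lines, rigidity for unconstrained problems with $p>2$, and the thresholds under general constraints and regularizers.

\end{document}
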